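\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\pval}{\mathrm{pval}}
\newcommand{\iv}{\mathbb{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\data}{\mathrm{data}}
\newcommand{\Pb}{\bar\Phi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{\bf Outcome-dependent conditioning for reproducible randomization tests under interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomization tests under interference usually condition on randomly drawn focal units, so two analysts with the same data can reach different conclusions. We extend the conditioning mechanisms of Basse, Feller and Toulis by letting them depend on the observed outcomes, and we characterize when the resulting test can be computed. We then construct a mechanism whose p-value is exactly uniform under the null hypothesis and yet is nearly determined by the data. In two-stage designs with $K$ households, it lies within $O_p\{K^{-1/4}(\log K)^{1/2}\}$ of the normal p-value of the statistic averaged over all focal sets. No conditional randomization test improves this rate by more than the logarithmic factor. For every mechanism that ignores the outcomes, sensitivity to local alternatives forces fluctuations of constant order.
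\end{abstract}

\section{Introduction}

When units interfere, a null hypothesis usually determines only some of the missing potential outcomes. The standard remedy is to restrict the randomization test to focal units, and to assignments under which their outcomes are known (Aronow, 2012; Athey et al., 2018). The main theorem of Basse et al.\ (2019) allows this restriction to be drawn from a conditioning mechanism that depends on the observed assignment. It underlies the biclique test of Puelz et al.\ (2022) and the tests for saturation designs of Liu et al.\ (2026); see Zhang and Zhao (2023) for a review.

The p-value of such a test depends on the analyst's draw. In the application of Basse et al.\ (2019), two valid tests rejected for 92\% and for 66\% of the sampled focal sets, and the authors left open how to aggregate over focal sets. The general solutions have costs. Merging rules that allow arbitrary dependence double the mean or the median of the p-values (Meinshausen et al., 2009; Vovk and Wang, 2020). Their refinements for exchangeable p-values depend on the order of the draws (Gasparin et al., 2025), and calibration by subsampling is asymptotic (Guo and Shah, 2025). The pairwise test of Zhong (2024) needs no conditioning event, but obtains its guarantee by halving the nominal level or by a conservative minimization.

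In this paper we let the conditioning mechanism depend on the observed outcomes as well as on the assignment. We first characterize the mechanisms of this kind that give a computable test. Our main result, Theorem~\ref{th:main}, then constructs one that re-randomizes a small number of units, chosen according to their outcomes. Its p-value is exactly uniform given the conditioning event. A finite-sample bound, valid for every data set whether or not the null hypothesis holds, controls the distance from this p-value to an explicit function of the data.

We apply the construction to two-stage designs with $K$ households. First, the effect of the analyst's draw vanishes at rate $K^{-1/4}$, and only about $K^{1/2}$ households are re-randomized. Both exponents are optimal among all conditional randomization tests with the same limit. Second, we obtain a nonrandomized p-value that is valid in finite samples and whose inflation factor tends to one. Third, no mechanism covered by the theorem of Basse et al.\ (2019) can behave in this way, and all such mechanisms obey a power ceiling that the new test exceeds. Proofs are in the Appendix.

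\section{General Results for Outcome-Dependent Conditioning}

\subsection{Null hypotheses and revealed outcomes}

There are $N$ units, and the assignment $Z$ has probabilities $\pr(z)>0$ on a finite set $\Zs$. Let $Y_i(z)$ be the potential outcome of unit $i$. The data are $Z^\obs$ and $Y^\obs=Y(Z^\obs)$. For given functions $\bar h_i$ on $\Zs$, we test
\begin{equation}\label{eq:null}
H_0:\ Y_i(z)=Y_i(z')\quad\text{whenever }\bar h_i(z)=\bar h_i(z')\qquad(i=1,\ldots,N).
\end{equation}
If outcomes follow an exposure mapping $h_i$, the hypothesis of no contrast between exposures $a$ and $b$ has this form, with $\bar h_i$ obtained from $h_i$ by merging $a$ and $b$.

A \emph{cell} is a unit $i$ together with a value of $\bar h_i$. Assignment $z$ \emph{reveals} the set of cells $R(z)=\{(i,\bar h_i(z)):i=1,\ldots,N\}$. A schedule of potential outcomes satisfying $H_0$ is then an arbitrary real vector $\theta$ indexed by cells, and its outcome vector $Y_\theta(z)$ is the restriction of $\theta$ to $R(z)$.

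\subsection{Mechanisms that depend on the outcomes}

A conditioning mechanism is a probability density $m(c\mid z,y)$ for a conditioning event $\C$, with respect to some $\sigma$-finite measure. The analyst draws $\C$ from $m(\cdot\mid Z^\obs,Y^\obs)$ and uses a statistic $T(z\mid y,c)$; both functions are measurable. We call $m$ \emph{outcome-blind} if it does not depend on $y$. Put
\[
J_\theta(z,c)=\pr(z)\,m\{c\mid z,Y_\theta(z)\},\qquad T_\theta(z,c)=T\{z\mid Y_\theta(z),c\},
\]
and $\Zs_\theta(c)=\{z:J_\theta(z,c)>0\}$. When this set is not empty, the conditional randomization distribution and the set of \emph{focal cells} are
\[
q_\theta(z\mid c)=\frac{J_\theta(z,c)}{\sum_{z'}J_\theta(z',c)},\qquad
\Us_\theta(c)=\bigcap_{z\in\Zs_\theta(c)}R(z).
\]
With $T^\obs=T(Z^\obs\mid Y^\obs,\C)$ and an independent uniform variable $\xi$ to break ties, let
\begin{equation}\label{eq:pval}
\pval=\sum_z q_\theta(z\mid\C)\left[\iv\{T_\theta(z,\C)>T^\obs\}+\xi\,\iv\{T_\theta(z,\C)=T^\obs\}\right].
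\end{equation}
Both the weights and the statistics in \eqref{eq:pval} now involve the unknown $\theta$.

\begin{definition}\label{def:imp}
The pair $(m,T)$ is imputable if, whenever $z\in\Zs_\theta(c)$ and $Y_{\theta'}(z)=Y_\theta(z)$, we have $q_{\theta'}(\cdot\mid c)=q_\theta(\cdot\mid c)$, and $T_{\theta'}(\cdot,c)=T_\theta(\cdot,c)$ on $\Zs_\theta(c)$.
\end{definition}

For an imputable pair, \eqref{eq:pval} can be evaluated at any $\theta$ that matches the data. This defines the p-value whether or not $H_0$ is true, and it is what we mean by a conditional randomization test.

\begin{theorem}\label{th:general}
The pair $(m,T)$ is imputable if and only if, whenever $\Zs_\theta(c)$ is not empty and $\theta'$ agrees with $\theta$ on $\Us_\theta(c)$,
\begin{equation}\label{eq:focal}
J_{\theta'}(\cdot,c)=J_\theta(\cdot,c)\ \text{ on }\Zs,\qquad
T_{\theta'}(\cdot,c)=T_\theta(\cdot,c)\ \text{ on }\Zs_\theta(c).
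\end{equation}
In that case, under $H_0$, $\pr(\pval\le\alpha\mid\C)=\alpha$ for every $\alpha\in[0,1]$.
\end{theorem}

Thus a mechanism may inspect all the observed outcomes, provided that the probability of each event depends only on the outcomes that are focal for that event. The last assertion does not use the form \eqref{eq:null}. With $m$ outcome-blind and ties counted in full, it gives the main theorem of Basse et al.\ (2019).

The argument for validity is the usual one. Outcome-dependent events also appear in selective randomization inference, where they correct for a data-driven choice of design or hypothesis, and where sufficient conditions for computability are known (Freidling et al., 2024; Yanagi, 2026). Here we design the dependence in order to stabilize the test. The necessity of \eqref{eq:focal} is what will give lower bounds for all tests.

\section{Reproducible Tests for Exposure Contrasts}

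\subsection{Statistics built from local switches}

Write $z=(z_1,\ldots,z_K)$, where each block $z_k$ is the assignment of a unit or of a cluster. We assume that $\pr(z)\propto\prod_k w_k(z_k)$ on $\Zs$, with positive weights $w_k$. The set $\Zs$ need not be a product, so Bernoulli, completely randomized, stratified and two-stage designs are all included.

\begin{definition}\label{def:switch}
A switch $e$ consists of a set of blocks $D_e$, two distinct values $e^+$ and $e^-$ of $z_{D_e}$, and a real function $f_e$ of $\theta$, such that
\begin{enumerate}
\item[(i)] changing $z_{D_e}$ from one of $e^+,e^-$ to the other keeps an assignment in $\Zs$;
\item[(ii)] $f_e$ depends only on cells revealed by every $z\in\Zs$ with $z_{D_e}\in\{e^+,e^-\}$.
\end{enumerate}
\end{definition}

Fix a finite family of switches in advance. For data $(z,y)$, let $\Es$ be the set of \emph{available} switches, those with $z_{D_e}\in\{e^+,e^-\}$. Each has an observable score
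\[
s_e=\pm\frac{f_e}{\prod_{k\in D_e}w_k(z_k)}\qquad\text{if }z_{D_e}=e^\pm .
\]
Write $e\sim e'$ if $D_e$ and $D_{e'}$ intersect, including when $e=e'$. With all sums over $\Es$, define
\[
S=\sum_e s_e,\qquad V=\sum_e\sum_{e'\sim e}s_es_{e'},\qquad M=\sum_e|s_e|,\qquad X=S/V^{1/2},
\]
and set $X=0$ if $V\le0$. Let $\kappa>0$ be a constant such that $\sum_{e'\sim e}|s_{e'}|\le\kappa$ for every data set and every $e\in\Es$. Such a constant exists once the $f_e$ are clipped, so the outcomes themselves need not be bounded.

\begin{example}
Suppose that clusters are assigned independently and that the cells revealed in cluster $k$ depend only on $z_k$. Take an outcome-blind test that draws a finite-valued event $\C_k$ separately in each cluster, with conditional distribution $q_k$ for $Z_k$. Let its statistic be $T=\sum_kT_k(z_k,\C_k)$, where $T_k$ uses the focal cells of cluster $k$. For each $k$, each $c$, and each unordered pair $\{e^+,e^-\}$ in the support of $q_k(\cdot\mid c)$, take the switch with $D_e=\{k\}$ and
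\[
f_e=\pr(\C_k=c)\,q_k(e^+\mid c)\,q_k(e^-\mid c)\,\{T_k(e^+,c)-T_k(e^-,c)\}.
\]
With $w_k$ the distribution of $Z_k$, Bayes' rule gives $S=E\{T-E(T\mid\C)\mid\data\}$. Thus $S$ is the centered statistic averaged over all conditioning events.
\end{example}

\begin{example}
Suppose that units are assigned independently, with distributions $w_k$, and that the exposure $h_i$ depends only on $z_{D_i}$. Let $\pi_i(a)$ and $\pi_i(b)$ be the probabilities of the contrasted exposures, assumed positive. For each $i$, and each pair of values $e^+,e^-$ of $z_{D_i}$ giving exposures $a$ and $b$, take
\[
f_e=Y_i\,\pr(Z_{D_i}=e^+)\,\pr(Z_{D_i}=e^-)/\{\pi_i(a)\pi_i(b)\}.
\]
Then $S$ is the Horvitz--Thompson estimator of the total contrast (Aronow and Samii, 2017).
\end{example}

\subsection{Constructing the test}

Call a set of switches \emph{independent} if their sets $D_e$ are disjoint. For $W\subseteq\Es$, define
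\[
Q_W(\omega)=\sum_{I\subseteq W\text{ independent}}(-1)^{|I|}\prod_{e\in I}\omega_e .
\]
For $A\subseteq\Es$, let $D_A=\bigcup_{e\in A}D_e$ and $\Es_A=\{e\in\Es:D_e\cap D_A=\emptyset\}$. Fix $\lambda\in(0,1/(8\kappa)]$ in advance, and put
\[
\rho_e(t)=\lambda\{t\max(s_e,0)+(1-t)\max(-s_e,0)\}\qquad(0\le t\le1).
\]
The \emph{switch test} proceeds as follows:
\begin{enumerate}
\item draw $t_0$ uniformly on $(0,1)$;
\item draw an independent set $A\subseteq\Es$ with probability
\begin{equation}\label{eq:shearer}
Q_{\Es_A}\{\rho(t_0)\}\prod_{e\in A}\rho_e(t_0);
\end{equation}
\item independently for each $e\in A$, draw $u_e$ uniformly on $(0,t_0)$ if $s_e>0$ and on $(t_0,1)$ if $s_e<0$, and let $\C$ record $A$, the $u_e$, and the assignment outside $D_A$;
\item with $L(t)=Q_{\Es_A}\{\rho(t)\}$, report
\begin{equation}\label{eq:switchp}
\pval=\int_{t_0}^1L(t)\,dt\Big/\int_0^1L(t)\,dt .
\end{equation}
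\end{enumerate}

The event $\C$ describes a path of assignments along which switch $e$ flips at time $u_e$. The observed assignment occupies the unrecorded position $t_0$. Hiding the observation at a random position on a path is an idea of Besag and Clifford (1989). Distribution \eqref{eq:shearer} is the extremal measure for the Lov\'asz local lemma (Shearer, 1985; Scott and Sokal, 2005). We use it because the probability of $A$ involves no unselected switch that overlaps $A$, and those are the only switches whose scores can be unobservable elsewhere on the path.

Let $\Phi$ be the standard normal distribution function and $\Pb=1-\Phi$.

\begin{theorem}\label{th:main}
The switch test is well defined for every data set, and has the following properties.
\begin{enumerate}
\item[(a)] Steps 1--3 and the statistic $T=|\{e\in A:s_e>0\}|$ form an imputable pair. Given the data and $\C$, the p-values \eqref{eq:pval} and \eqref{eq:switchp} have the same distribution. Hence, under $H_0$, $\pr(\pval\le\alpha\mid\C)=\alpha$ for every $\alpha\in[0,1]$.
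\item[(b)] For every data set, $E(|A|\mid\data)\le\lambda M$. If $V>0$, then for every $r\in(0,1]$,
\begin{equation}\label{eq:bound}
\pr\left\{\left|\frac{\pval}{\Pb(X)}-1\right|>r\;\middle|\;\data\right\}
\le c_0\frac{\lambda\kappa^2M(1+|X|)^2}{Vr^2}
+\frac{2|X|+2\{2\log(8/r)\}^{1/2}}{\lambda V^{1/2}},
\end{equation}
where $c_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

The probability in \eqref{eq:bound} is over the analyst's draws alone. The error is relative, so the bound is informative for small p-values. For bounded $X$ and fixed $r$, a value of $\lambda$ of order $(\beta V)^{-1/2}$ makes both terms of order $\beta^{1/2}$, where $\beta=\kappa^2M/V^{3/2}$.

Part (b) also lets us remove the randomness altogether. For $\gamma\in(1/2,1)$, let $P_\gamma$ be the lower $\gamma$-quantile of $\pval$ given the data, and set
\begin{equation}\label{eq:det}
\pval^*=\min(1,P_\gamma/\gamma).
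\end{equation}
This is the quantile rule of Meinshausen et al.\ (2009). It is unconditionally valid, since under $H_0$ Markov's inequality gives
\[
\pr(P_\gamma\le\gamma\alpha)=\pr\{\pr(\pval\le\gamma\alpha\mid\data)\ge\gamma\}\le\alpha .
\]
For widely dispersed p-values, a high quantile is too large to be useful. Here $|P_\gamma/\Pb(X)-1|\le r$ whenever the right side of \eqref{eq:bound} is below $1-\gamma$, so $\gamma$ can be taken close to one.

\section{Reproducibility in two-stage randomized trials}

\subsection{Design and switches}\label{sec:two}

We use the design studied by Basse et al.\ (2019). There are $K$ households, of sizes $n_k\ge2$. Complete randomization selects $K_1$ treated households and leaves $K_0=K-K_1$ controls, and one uniformly chosen member of each treated household receives treatment. Let $z_k=0$ for a control household and $z_k=j$ if member $j$ is treated, so that $w_k(0)=1$ and $w_k(j)=1/n_k$. Outcomes depend on own treatment and household treatment, in that order. The hypotheses of no spillover effect and no primary effect are
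\[
H_0^s:\ Y_i(0,0)=Y_i(0,1),\qquad H_0^p:\ Y_i(0,0)=Y_i(1,1)\qquad(i=1,\ldots,N).
\]
Under either hypothesis each unit has two cells, and we call the merged one its \emph{contrast cell}. State $z_k=0$ reveals all the contrast cells of household $k$. State $j\ge1$ reveals those of all members except $j$ under $H_0^s$, and only that of member $j$ under $H_0^p$.

For $j\ge1$, let $x_{kj}$ be the average of the contrast cells revealed by state $j$, clipped to a prespecified interval $[-B,B]$. For each $k<l$, each $j\le n_k$ and each $j'\le n_l$, take two switches with $D_e=\{k,l\}$, $e^+=(j,0)$ and $e^-=(0,j')$. Their functions $f_e$ are
\[
\frac{x_{kj}}{n_kn_lK_0K_1}\qquad\text{and}\qquad-\frac{x_{lj'}}{n_kn_lK_0K_1}.
\]
Both conditions of Definition~\ref{def:switch} hold. Put $x_k=x_{k,z_k}$ for a treated household and $x_k=\sum_jx_{kj}/n_k$ for a control household. Let $\bar x_1,\bar x_0$ be the means of the $x_k$ in the two arms, and let $v_1,v_0$ be their variances, with divisors $K_1,K_0$. We show in the Appendix that
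\begin{equation}\label{eq:SV}
S=\bar x_1-\bar x_0,\qquad
V=\frac{v_1+S^2}{K_1}+\frac{v_0+S^2}{K_0}-\frac{v_1+v_0+S^2}{K_0K_1},
\end{equation}
that $M\le2B$, and that we may take $\kappa=2B(1/K_0+1/K_1)$. When no clipping occurs, $S$ is, up to sign, the focal difference in means of Basse et al.\ (2019) averaged over all their focal sets.

\subsection{A reproducible test for spillover and primary effects}

A household is \emph{re-randomized} if its state is not constant on $\Zs_\theta(\C)$. In asymptotic statements, $K\to\infty$ and $K_1/K\to\pi\in(0,1)$.

\begin{proposition}\label{prop:two}
For either hypothesis and any household sizes, the switch test can be carried out with a number of arithmetic operations polynomial in $N$. Fix $B$, and consider any sequence of data sets with $v_0+v_1$ bounded away from zero.
\begin{enumerate}
\item[(a)] If $\lambda=K^{1/2}\log K$ and $X$ is bounded, then $O_p(K^{1/2}\log K)$ households are re-randomized, and
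\[
\pval=\Pb(X)+O_p\{K^{-1/4}(\log K)^{1/2}\}.
\]
\item[(b)] If $\lambda=K^{2/3}$, $\gamma=1-1/\log K$ and $|X|\le K^{1/7}$, then the nonrandomized p-value \eqref{eq:det} satisfies $\pval^*/\Pb(X)\to1$.
\end{enumerate}
\end{proposition}

Part (b) answers the aggregation question for this design. It gives a p-value that depends on the data alone, is valid for every $K$, and is asymptotically the normal p-value of the averaged statistic. The next result shows that the exponents in part (a) cannot be improved by any choice of mechanism and statistic.

\begin{theorem}\label{th:lower}
Let all households have the same fixed size $n\ge2$, let $B\ge1$, and let the entries of $\theta$ be independent and uniform on $\{-1,1\}$.
\begin{enumerate}
\item[(a)] There is $c_1>0$ such that, for all large $K$, every imputable pair satisfies
\[
\pr\{|\pval-\Pb(X)|>c_1K^{-1/4}\}\ge c_1 .
\]
\item[(b)] No sequence of imputable pairs that re-randomizes $o_p(K^{1/2})$ households satisfies $\pval=\Pb(X)+o_p(1)$.
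\end{enumerate}
\end{theorem}

By averaging, for each pair the inequality in (a) also holds for some fixed schedule of binary outcomes.

\subsection{Comparison with existing methods}

The tests of Aronow (2012), Athey et al.\ (2018), Basse et al.\ (2019) and Puelz et al.\ (2022), and the conditional tests of Liu et al.\ (2026), all use outcome-blind mechanisms. We bound this entire class in a Gaussian model.

Let all households have size $n$, and put $d=n-1$ for $H_0^s$ and $d=1$ for $H_0^p$. Let the $Y_i(0,0)$ be independent standard normal variables, and let the contrasted potential outcome be $Y_i(0,0)+\mu$. The third potential outcome of each unit is a further independent standard normal variable. Write $E_\mu$ and $\pr_\mu$ for this model, and put $z_\alpha=\Pb^{-1}(\alpha)$ and $\sigma^2=1/(dK_1)+1/(nK_0)$.

\begin{theorem}\label{th:blind}
Let $(m,T)$ be any imputable pair with $m$ outcome-blind.
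\begin{enumerate}
\item[(a)] If $g$ is a square-integrable function of the data that is unchanged by permuting outcomes within control households, then
\[
E_0\{(\pval-g)^2\}\ge\frac{n-d}{ndK_0}\left\{\frac{\partial}{\partial\mu}E_\mu(\pval)\Big|_{\mu=0}\right\}^2 .
\]
\item[(b)] For all $\mu$ and $\alpha\in(0,1)$, $\pr_\mu(\pval\le\alpha)\le\Phi\{|\mu|(dK_0K_1/K)^{1/2}-z_\alpha\}$.
\end{enumerate}
In contrast, for fixed $n$ the switch test with $B=\log K$ and $\lambda=K^{2/3}$ satisfies $E_0[\{\pval-\Pb(X)\}^2]\to0$, and its power at $\mu=\delta\sigma$ tends to $\Phi(\delta-z_\alpha)$ for every fixed $\delta$.
\end{theorem}

Suppose that an outcome-blind test is sensitive to effects of size $K^{-1/2}$, in the sense that the derivative in (a) has order $K^{1/2}$. Then the lower bound is of constant order. If the test treats household members symmetrically, we may take $g=E(\pval\mid\data)$, so the variance caused by the analyst's draw does not vanish. Choosing focal units by a fixed rule does not help, since by (a) the p-value then depends on the labeling of household members.

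At $\mu=\delta\sigma$ with $\delta>0$, the ceiling in (b) tends to $\Phi\{\delta(1-\pi+\pi d/n)^{1/2}-z_\alpha\}$, which is strictly below the limiting power of the switch test. Most households in the attendance study of Basse et al.\ (2019) have two students, and about two-thirds are treated. With $n=2$ and $\pi=2/3$ in the Gaussian model, every outcome-blind test asymptotically needs at least 50\% more households to reach the same power.

\section{Discussion}

In two-stage designs, an exact conditional test can be both reproducible and locally sensitive, but only if its mechanism uses the outcomes. Several questions remain. We have not optimized $c_0$ or the upper limit on $\lambda$. Exactness holds at every sample size, but \eqref{eq:bound} is informative only in very large experiments, and we have not studied the test numerically. A logarithmic gap separates Proposition~\ref{prop:two} from Theorem~\ref{th:lower}, which concerns the target $\Pb(X)$. Our lower bounds apply to conditional randomization tests, and not to procedures that merge many of them. Finally, it would be useful to extend Theorem~\ref{th:main} to statistics that are not sums of local scores.

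\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aronow, P. M. (2012). A general method for detecting interference between units in randomized experiments. \emph{Sociological Methods \& Research} 41, 3--16.
\item Aronow, P. M. and C. Samii (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics} 11, 1912--1947.
\item Athey, S., D. Eckles, and G. W. Imbens (2018). Exact p-values for network interference. \emph{Journal of the American Statistical Association} 113, 230--240.
\item Basse, G. W., A. Feller, and P. Toulis (2019). Randomization tests of causal effects under interference. \emph{Biometrika} 106, 487--494. arXiv:1709.08036.
\item Besag, J. and P. Clifford (1989). Generalized Monte Carlo significance tests. \emph{Biometrika} 76, 633--642.
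\item Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \emph{Bulletin of the American Mathematical Society} 51, 898--902.
\item Freidling, T., Q. Zhao, and Z. Gao (2024). Selective randomization inference for adaptive experiments. arXiv:2405.07026.
\item Gasparin, M., R. Wang, and A. Ramdas (2025). Combining exchangeable p-values. \emph{Proceedings of the National Academy of Sciences} 122.
\item Guo, F. R. and R. D. Shah (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. \emph{Journal of the Royal Statistical Society, Series B} 87.
\item Liu, J., A. M. Shaikh, and L. Zhong (2026). Randomization tests in randomized saturation designs. arXiv:2607.04257.
\item Meinshausen, N., L. Meier, and P. B\"uhlmann (2009). P-values for high-dimensional regression. \emph{Journal of the American Statistical Association} 104, 1671--1681.
\item Puelz, D., G. Basse, A. Feller, and P. Toulis (2022). A graph-theoretic approach to randomization tests of causal effects under general interference. \emph{Journal of the Royal Statistical Society, Series B} 84, 174--204.
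\item Scott, A. D. and A. D. Sokal (2005). The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{Journal of Statistical Physics} 118, 1151--1261.
\item Shearer, J. B. (1985). On a problem of Spencer. \emph{Combinatorica} 5, 241--245.
\item Vovk, V. and R. Wang (2020). Combining p-values via averaging. \emph{Biometrika} 107, 791--808.
\item Yanagi, T. (2026). Selective randomization inference for interference. arXiv:2611.02443.
\item Zhang, Y. and Q. Zhao (2023). What is a randomization test? \emph{Journal of the American Statistical Association} 118, 2928--2942.
\item Zhong, L. (2024). Unconditional randomization tests for interference. arXiv:2409.09243.
\end{list}}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:general}}

Suppose that \eqref{eq:focal} holds. If $z\in\Zs_\theta(c)$ and $Y_{\theta'}(z)=Y_\theta(z)$, then $\theta'$ agrees with $\theta$ on $R(z)\supseteq\Us_\theta(c)$. Imputability follows.

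Conversely, suppose that the pair is imputable, and first let $\theta'$ differ from $\theta$ in a single cell $\nu\notin\Us_\theta(c)$. Some $z\in\Zs_\theta(c)$ does not reveal $\nu$. Then $Y_{\theta'}(z)=Y_\theta(z)$, so $J_{\theta'}(z,c)=J_\theta(z,c)>0$. By Definition~\ref{def:imp}, the conditional distribution and the statistics are also unchanged. Since
\[
J_\theta(z',c)=J_\theta(z,c)\,q_\theta(z'\mid c)/q_\theta(z\mid c)\qquad(z'\in\Zs),
\]
and likewise for $\theta'$, we obtain \eqref{eq:focal}. In particular $\Zs_{\theta'}(c)=\Zs_\theta(c)$ and $\Us_{\theta'}(c)=\Us_\theta(c)$. We can therefore change the nonfocal cells one at a time, which proves \eqref{eq:focal} in general.

Under schedule $\theta$, Bayes' rule shows that $Z^\obs$ has distribution $q_\theta(\cdot\mid c)$ given $\C=c$. List the distinct values of $T_\theta(\cdot,c)$ in decreasing order, with probabilities $p_1,p_2,\ldots$. Given the $j$th value, \eqref{eq:pval} is uniform between $\sum_{i<j}p_i$ and $\sum_{i\le j}p_i$. It is therefore uniform on $(0,1)$. \qed

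\subsection{The independence polynomial}

For $\omega\in\mathbb{C}^{\Es}$, let $\|\omega\|=\max_e\sum_{e'\sim e}|\omega_{e'}|$. This is a norm, with $\|s\|\le\kappa$ and $\|\rho(t)\|\le\lambda\kappa\le1/8$. For $e\in W$, let $W_e=\{e'\in W:e'\not\sim e\}$. The following facts are standard (Shearer, 1985; Scott and Sokal, 2005), and we include their short proofs.

\begin{lemma}\label{lem:Q}
(i) If $\|\omega\|\le1/4$, then $Q_W(\omega)\ne0$ for every $W\subseteq\Es$, and $|Q_{W_e}(\omega)/Q_W(\omega)|\le2$ for every $e\in W$.
(ii) For all $\omega$ and $\rho$,
\begin{equation}\label{eq:taylor}
\sum_{A\subseteq\Es\ \mathrm{independent}}Q_{\Es_A}(\rho+\omega)\prod_{e\in A}\rho_e=Q_\Es(\omega).
\end{equation}
(iii) Formula \eqref{eq:shearer} defines a probability distribution, under which $\pr(I\subseteq A)=\prod_{e\in I}\rho_e(t_0)$ for every independent $I$. Moreover, $L>0$ on $[0,1]$.
\end{lemma}

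\begin{proof}
For (i), we show by induction on $|W|$ that $Q_W\ne0$ and $|Q_W/Q_{W\setminus\{e\}}-1|\le2|\omega_e|$ for $e\in W$. We start from $Q_\emptyset=1$ and use $Q_W=Q_{W\setminus\{e\}}-\omega_eQ_{W_e}$. Deleting the other neighbors of $e$ one at a time, the inductive hypothesis gives
\[
|Q_{W\setminus\{e\}}/Q_{W_e}|\ge\prod_{e'\sim e,\,e'\ne e}(1-2|\omega_{e'}|)\ge1/2,
\]
which proves the inductive step. Including the factor for $e$ gives $|Q_W/Q_{W_e}|\ge1-2\|\omega\|\ge1/2$.

For (ii), the polynomial $Q_\Es$ is affine in each coordinate. Its mixed derivative in the coordinates of $A$ is $(-1)^{|A|}Q_{\Es_A}$ if $A$ is independent, and zero otherwise. Thus \eqref{eq:taylor} is its Taylor expansion at $\rho+\omega$ with increment $-\rho$.

For (iii), part (i) and $Q_W(0)=1$ imply that $Q_W>0$ on the real ball $\|\omega\|\le1/4$. Hence $L>0$ and the numbers \eqref{eq:shearer} are nonnegative. They sum to one by \eqref{eq:taylor} with $\omega=0$. The same identity with $\Es_I$ in place of $\Es$ gives $\pr(I\subseteq A)$.
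\end{proof}

\subsection{Proof of Theorem~\ref{th:main}(a)}

The test is well defined by Lemma~\ref{lem:Q}. Use counting measure for the discrete parts of $\C$ and Lebesgue measure for the $u_e$. The density of $u_e$ cancels the factor $t_0$ or $1-t_0$ in $\rho_e(t_0)$. Given data $(z,y)$, the joint density of $(t_0,\C)$ at $(t,c)$ is therefore
\begin{equation}\label{eq:joint}
L(t)\prod_{e\in A}\lambda|s_e|\,\iv\{s_e(t-u_e)>0\},
\end{equation}
provided that $z$ has the recorded values outside $D_A$ and every $e\in A$ is available at $z$. Otherwise it is zero. We take $m(c\mid z,y)$ to be the integral of this density over $t$.

Fix $\theta$ and $c$ with $\Zs_\theta(c)$ not empty. Then $f_e\ne0$ for all $e\in A$. Define $z(t)$ to have the recorded values outside $D_A$, and on each $D_e$, $e\in A$, to equal $e^+$ if $f_e(t-u_e)>0$ and $e^-$ otherwise. By Definition~\ref{def:switch}(i), $z(t)\in\Zs$. For $t$ different from all the $u_e$, it is the only assignment at which \eqref{eq:joint}, evaluated with $y=Y_\theta(z)$, is positive.

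The set $\Es_A$ and its scores depend only on $\theta$, $A$ and the assignment outside $D_A$. Hence $L$ is the same function for all these assignments. Also $|s_e|\prod_{k\in D_e}w_k(z_k)=|f_e|$ in both positions of $e$. Since the sets $D_e$, $e\in A$, are disjoint,
\[
\pr(z)\prod_{e\in A}|s_e|\ \propto\ \prod_{k\notin D_A}w_k(z_k)\prod_{e\in A}|f_e|,
\]
which is constant along the path. It follows that
\begin{equation}\label{eq:q}
q_\theta(z\mid c)=\int_0^1L(t)\,\iv\{z(t)=z\}\,dt\Big/\int_0^1L(t)\,dt,
\qquad T_\theta\{z(t),c\}=|\{e\in A:u_e<t\}|,
\end{equation}
the second identity holding for $t$ different from the $u_e$. These quantities depend on $\theta$ only through $f_e$ for $e\in A\cup\Es_A$. All these switches are available at every $z\in\Zs_\theta(c)$, so by Definition~\ref{def:switch}(ii) their values are determined by $Y_\theta(z)$. The pair is therefore imputable.

Given the data and $\C$, \eqref{eq:joint} shows that $t_0$ has density proportional to $L$ on the interval $(t_-,t_+)$ on which $z(t)=Z^\obs$. Thus $\xi=\int_{t_0}^{t_+}L\big/\int_{t_-}^{t_+}L$ is uniform and independent of the data and $\C$. By \eqref{eq:q}, the statistic exceeds $T^\obs$ for $t>t_+$ and is below it for $t<t_-$. With this $\xi$, \eqref{eq:pval} equals \eqref{eq:switchp}. Theorem~\ref{th:general} gives uniformity. \qed

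\subsection{Proof of Theorem~\ref{th:main}(b)}

The data are fixed throughout. Lemma~\ref{lem:Q}(iii) gives $E(|A|\mid t_0)=\sum_e\rho_e(t_0)\le\lambda M$. Now let $V>0$, and put
\[
\ell=\log L,\qquad\tau=\lambda V^{1/2},\qquad\varepsilon=\lambda\kappa^2M/V,\qquad\chi=1+|X|.
\]

\emph{Step 1: the curvature of $\ell$.} Let $W=\Es_A$, and let $V_W$ be the sum defining $V$ restricted to $e,e'\in W$. Define
\[
F(\omega)=\sum_{e\in W}s_e\frac{Q_{W_e}(\omega)}{Q_W(\omega)},\qquad
G(\omega)=\frac{\partial}{\partial\zeta}F(\omega+\zeta s)\Big|_{\zeta=0}.
\]
Since $\rho'(t)=\lambda s$ and $\partial Q_W/\partial\omega_e=-Q_{W_e}$, we have $\ell'(t)=-\lambda F\{\rho(t)\}$ and $\ell''(t)=-\lambda^2G\{\rho(t)\}$.

By Lemma~\ref{lem:Q}(i), $F$ is analytic and bounded in modulus by $2M$ on $\|\omega\|\le1/4$. Cauchy's estimate on the circle $|\zeta|=1/(8\kappa)$ gives $|G(\omega)|\le16\kappa M$ for $\|\omega\|\le1/8$. The expansion
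\[
Q_{W_e}(\omega)/Q_W(\omega)=1+\sum_{e'\in W,\,e'\sim e}\omega_{e'}+O(\|\omega\|^2)
\]
gives $G(0)=V_W$, and $|V_W|\le\kappa M$. The function $\zeta\mapsto G\{\zeta\rho(t)\}-V_W$ thus vanishes at zero and is bounded by $17\kappa M$ on the disc $|\zeta|\le1/(8\lambda\kappa)$, which contains $1$. By Schwarz's lemma,
\[
|G\{\rho(t)\}-V_W|\le136\lambda\kappa^2M .
\]
Every available switch outside $W$ overlaps a member of $A$, so $|V-V_W|\le2\kappa\sum_{e\in\Es\setminus W}|s_e|\le2\kappa^2|A|$. Consequently,
\begin{equation}\label{eq:curv}
\Delta=\sup_{0\le t\le1}\left|\ell''(t)/\tau^2+1\right|\quad\text{satisfies}\quad E(\Delta\mid t_0)\le138\varepsilon .
\end{equation}

\emph{Step 2: the slope of $\ell$.} Apply \eqref{eq:taylor} with $\rho=\rho(t_0)$ and $\omega=\zeta\lambda s$. As an identity between polynomials in $\zeta$,
\[
E\left\{\frac{L(t_0+\zeta)}{L(t_0)}\;\middle|\;t_0\right\}=Q_\Es(\zeta\lambda s)
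=1-\zeta\lambda S+\tfrac12\zeta^2\lambda^2(S^2-V)+\cdots .
\]
Comparing coefficients,
\[
E\{\ell'(t_0)\mid t_0\}=-\lambda S,\qquad E\{\ell''(t_0)+\ell'(t_0)^2\mid t_0\}=\lambda^2(S^2-V).
\]
Hence $\eta=\ell'(t_0)/\tau+X$ has conditional mean zero, and by \eqref{eq:curv},
\begin{equation}\label{eq:slope}
E(\eta^2\mid t_0)=-1-E\{\ell''(t_0)/\tau^2\mid t_0\}\le138\varepsilon .
\end{equation}

\emph{Step 3: the integrals.} Let $b=|X|+\{2\log(8/r)\}^{1/2}$, and consider the event
\[
|\eta|\le\frac{r}{30\chi},\qquad\Delta\le\frac{r}{30\chi^2},\qquad\tau\min(t_0,1-t_0)\ge b .
\]
By \eqref{eq:curv}, \eqref{eq:slope} and Markov's inequality, its complement has probability at most $138\cdot930\,\varepsilon\chi^2/r^2+2b/\tau$. This is the right side of \eqref{eq:bound} with $c_0=138\cdot930$. It remains to show that $|\pval/\Pb(X)-1|\le r$ on the event.

Put $\psi(u)=\ell(t_0+u/\tau)-\ell(t_0)$. By Taylor's theorem,
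\[
|\psi(u)+Xu+u^2/2|\le|\eta u|+\Delta u^2/2\le(r/30)(1+u^2/\chi^2).
\]
Let $I_+$ and $I_-$ be the integrals of $e^\psi$ over $[0,\tau(1-t_0)]$ and $[-\tau t_0,0]$. Let $I^0_+$ and $I^0_-$ be the integrals of $e^{-Xu-u^2/2}$ over the positive and negative half-lines. Then $\pval=I_+/(I_++I_-)$ and $\Pb(X)=I^0_+/(I^0_++I^0_-)$.

Let $U$ have density $e^{-Xu-u^2/2}/I^0_+$ on $(0,\infty)$, and let $\Gamma$ be standard normal. Then $U$ is stochastically smaller than $|X|+|\Gamma|$. Indeed, for $X\ge0$ its density ratio to $|\Gamma|$ is nonincreasing. For $X<0$, $U-|X|$ is distributed as $\Gamma$ given $\Gamma>X$, which is stochastically smaller than $\Gamma$ given $\Gamma>0$. Since $(|X|+|\Gamma|)/\chi\le\max(1,|\Gamma|)$,
\[
|I_+/I^0_+-1|\le E\{e^{(r/30)(2+\Gamma^2)}-1\}+\pr(|\Gamma|>b-|X|).
\]
The first term is convex in $r$, vanishes at $r=0$, and equals $e^{1/15}(14/15)^{-1/2}-1<1/8$ at $r=1$. It is therefore at most $r/8$. The second term is at most $\exp\{-(b-|X|)^2/2\}=r/8$. Thus $|I_+/I^0_+-1|\le r/4$, and by reflection $|I_-/I^0_--1|\le r/4$. So $\pval/\Pb(X)$ lies between $(1-r/4)/(1+r/4)$ and its reciprocal, and both are within $r$ of one. \qed

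\subsection{Proof of \eqref{eq:SV} and Proposition~\ref{prop:two}}

Every available switch joins a treated household $k$ to a control household $l$. For each $j\le n_l$ there are two such switches, with scores $x_k/(n_lK_0K_1)$ and $-x_{lj}/(n_lK_0K_1)$, whichever of $k$ and $l$ is smaller. The scores on the pair $(k,l)$ sum to $(x_k-x_l)/(K_0K_1)$, and their absolute values sum to at most $2B/(K_0K_1)$. This gives $S$, the bound on $M$, and $\kappa$. Arrange the pair sums in a $K_1\times K_0$ matrix. Two switches overlap when they share a row or a column. Hence $V$ is the sum of squared row sums, plus the sum of squared column sums, minus the sum of squared entries, which is \eqref{eq:SV}.

For the computation, note that $\rho_e(t)$ summed over the switches on $(k,l)$ has the form $a_k+b_l$. Let $W$ consist of all switches between given sets of $m_1$ treated and $m_0$ control households. Then $Q_W\{\rho(t)\}$ is the signed sum of $\prod(a_k+b_l)$ over matchings between these sets. Expand each product, and group terms by the $i$ rows that supply a factor $a_k$ and the $j$ columns that supply a factor $b_l$. This gives
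\[
Q_W\{\rho(t)\}=\sum_{i=0}^{m_1}\sum_{j=0}^{m_0}(-1)^{i+j}\,\mathsf{e}_i(a)\,\mathsf{e}_j(b)\,(m_0-j)_i\,(m_1-i)_j,
\]
where $\mathsf{e}_i$ is an elementary symmetric polynomial and $(m)_i$ is a falling factorial. The set $\Es_A$ has this form. So $L$, a polynomial of degree at most $K$, can be computed and integrated in polynomially many operations.

To draw $A$, visit the treated households in turn and decide which switch of $A$, if any, contains each one. Consider a partial result with chosen switches $I$. By Lemma~\ref{lem:Q}(iii) and inclusion--exclusion, its probability is $Q_W\{\rho(t_0)\}\prod_{e\in I}\rho_e(t_0)$. Here $W$ joins the visited but unmatched treated households to the control households not used by $I$. Each conditional probability is thus a ratio of quantities of the form just computed.

Under the conditions of the proposition, $KV$ is bounded away from zero, $\kappa=O(1/K)$ and $M=O(1)$. Both choices of $\lambda$ satisfy $\lambda\le1/(8\kappa)$ for large $K$, and the right side of \eqref{eq:bound} is at most a constant times
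\[
\frac{\lambda(1+|X|)^2}{Kr^2}+\frac{K^{1/2}[\,|X|+\{\log(8/r)\}^{1/2}]}{\lambda}.
\]
For (a), take $r=c_2K^{-1/4}(\log K)^{1/2}$. The bound is $O(c_2^{-2})+o(1)$, and $c_2$ is arbitrary. At most $2|A|$ households are re-randomized, and $E|A|\le2B\lambda$. For (b), take $r=1/\log K$. The bound is $O\{K^{-1/21}(\log K)^2+K^{-1/42}\}$, which is eventually below $1-\gamma$. Then $|P_\gamma/\Pb(X)-1|\le1/\log K$, and $\gamma\to1$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

Let $d$ and $\sigma$ be as in Theorem~\ref{th:blind}, and put $\tilde X=S/\sigma$. No clipping occurs, so $\tilde X$ is a linear combination of the revealed contrast cells. The coefficients are $1/(\sigma dK_1)$ in treated households and $-1/(\sigma nK_0)$ in control households, both of exact order $K^{-1/2}$. Thus $\tilde X$ has mean zero and variance one. Also $v_1=1/d+O_p(K^{-1/2})$ and $v_0=1/n+O_p(K^{-1/2})$, so \eqref{eq:SV} gives $X=\tilde X+O_p(K^{-1/2})$.

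Given $(\theta,\C)$, draw an independent copy $(Z',\xi')$ of $(Z^\obs,\xi)$, and mark quantities computed from it with a prime. The vectors $(\theta,\C,Z',\xi')$ and $(\theta,\C,Z^\obs,\xi)$ have the same distribution. By Theorem~\ref{th:general}, $\pval$ and $\pval'$ are independent and uniform. Let $D$ be the number of households whose states differ between $Z^\obs$ and $Z'$. Each household contributes $O(K^{-1/2})$ to $\tilde X$, so $|\tilde X-\tilde X'|\le c_3DK^{-1/2}$ for a constant $c_3$. It follows that
\begin{equation}\label{eq:both}
\pval=\Pb(\tilde X)+o_p(1)\quad\text{and}\quad D=o_p(K^{1/2})
\end{equation}
cannot both hold along any subsequence, since together they imply $\pval-\pval'=o_p(1)$. As $D$ is at most the number of re-randomized households, this proves (b).

If (a) fails, there are imputable pairs along a subsequence with $\pval=\Pb(X)+o_p(K^{-1/4})$. Since $\tilde X$ is tight, there are then numbers $\delta_K=o(K^{-1/4})$ such that
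\begin{equation}\label{eq:close}
\pr\{|\tilde X-\Pb^{-1}(\pval)|\le\delta_K\}\to1 .
\end{equation}
Let $H$ be the number of contrast cells in $R(Z^\obs)\setminus\Us_\theta(\C)$. We show that $H=o_p(K^{1/2})$.

Fix $c$. By \eqref{eq:focal}, the sign vectors $\theta$ with $\Zs_\theta(c)$ not empty are partitioned into the subcubes $\{\theta':\theta'=\theta\text{ on }\Us_\theta(c)\}$. On each subcube, $J_\theta(\cdot,c)$, $\Us_\theta(c)$, and the p-value as a function of $(z,\xi)$ are constant. The joint density of $(\theta,Z^\obs,\C)$ is proportional to $J_\theta(z,c)$. Hence, conditionally on $Z^\obs$, $\C$, $\xi$ and the subcube, $\pval$ and $H$ are fixed and the nonfocal cells are independent random signs. Under this conditioning, $\tilde X$ is a constant plus $H$ random signs with coefficients of size at least $c_4K^{-1/2}$, for a constant $c_4>0$.

We use the inequality of Erd\H{o}s (1945): a sum of $H\ge1$ independent random signs with coefficients of size at least $a$ falls in a given half-open interval of length $2a$ with probability at most $2^{-H}\binom{H}{\lfloor H/2\rfloor}\le H^{-1/2}$. The conditional probability of the event in \eqref{eq:close} is therefore at most
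\[
(1+\delta_KK^{1/2}/c_4)\,H^{-1/2}.
\]
For each $\epsilon>0$ this tends to zero uniformly on $\{H\ge\epsilon K^{1/2}\}$. So \eqref{eq:close} implies $H=o_p(K^{1/2})$, and likewise $H'=o_p(K^{1/2})$.

Distinct states of a household reveal distinct sets of contrast cells. A household counted by $D$ thus has a contrast cell revealed by exactly one of $Z^\obs$ and $Z'$, and this cell is not focal. Hence $D\le H+H'$, and both statements in \eqref{eq:both} hold. This contradiction proves (a). \qed

\subsection{Proof of Theorem~\ref{th:blind}}

For an outcome-blind mechanism, $(Z^\obs,\C)$ is independent of the potential outcomes, and $q(\cdot\mid c)$, $\Zs(c)$ and $\Us(c)$ do not depend on $\theta$. By Theorem~\ref{th:general}, the p-value uses the outcomes only through the values observed in the cells of $\Us(c)$. Let $\Ks(c)$ be the set of households treated under at least one $z\in\Zs(c)$. Each such household has at most $d$ focal contrast cells.

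\emph{Part (a).} When $\mu=0$, the entries of $\theta$ are independent standard normal variables. Put
\[
\beta_\nu(z,c)=E_0(\pval\,\theta_\nu\mid Z^\obs=z,\C=c),
\]
which is zero for $\nu\notin\Us(c)$. The p-value has mean $1/2$ given $(\theta,\C)$, so $\sum_zq(z\mid c)\beta_\nu(z,c)=0$. Let $F_k$ be the sum of $\beta_\nu(Z^\obs,\C)$ over the contrast cells of household $k$. The likelihood score for $\mu$ at zero is the sum of the contrast cells revealed in treated households. Therefore
\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial\mu}E_\mu(\pval)\Big|_{\mu=0}
=E\sum_{k\in\Ks(\C):\,Z^\obs_k\ne0}F_k
=-E\sum_{k\in\Ks(\C):\,Z^\obs_k=0}F_k .
\end{equation}
By the symmetry of $g$, $E_0(g\,\theta_\nu\mid Z^\obs,\C)$ has a common value $g_k$ over the $n$ contrast cells of a control household $k$. If $k\in\Ks(\C)$, at most $d$ of the corresponding $\beta_\nu$ are nonzero. Summing over these $n$ cells,
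\[
\sum_\nu(\beta_\nu-g_k)^2\ge\sum_\nu\beta_\nu^2-F_k^2/n\ge(1/d-1/n)F_k^2 .
\]
The $\theta_\nu$ are orthonormal given $(Z^\obs,\C)$, so Bessel's inequality gives
\[
E_0\{(\pval-g)^2\}\ge(1/d-1/n)\,E\sum_{k\in\Ks(\C):\,Z^\obs_k=0}F_k^2 .
\]
This sum has at most $K_0$ terms. Applying the Cauchy--Schwarz inequality to \eqref{eq:deriv} proves (a).

\emph{Part (b).} Fix $c$. Given $Z^\obs=z$, the values observed in $\Us(c)$ are independent normal variables with unit variance. Their mean is $\mu$ for contrast cells of treated households, and zero otherwise. Compare this with the normal law that has mean $\mu K_1/K$ on the focal contrast cells of households in $\Ks(c)$, mean zero on the other focal cells, and identity covariance. Let $\alpha_z$ be the rejection probability at $(z,c)$ under the second law. That law does not depend on $z$, so it arises from a mixture of null schedules, and $\sum_zq(z\mid c)\alpha_z=\alpha$.

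The squared distance between the two mean vectors is at most
\[
d\mu^2\sum_{k=1}^K\{\iv(z_k\ne0)-K_1/K\}^2=d\mu^2K_0K_1/K=\Lambda^2,
\]
where $\Lambda\ge0$. By the Neyman--Pearson lemma, the rejection probability at $(z,c)$ under the first law is at most $\Phi\{\Phi^{-1}(\alpha_z)+\Lambda\}$. This is concave in $\alpha_z$, because its derivative $\exp\{-\Lambda\Phi^{-1}(\alpha_z)-\Lambda^2/2\}$ is nonincreasing. Jensen's inequality over $z$, followed by averaging over $c$, proves (b).

\emph{The switch test.} Let $\mu=\delta\sigma$. With $B=\log K$, the probability that any observed $x_{kj}$ is clipped tends to zero. Without clipping, $S/\sigma$ is normal with mean $\delta$ and variance one, and \eqref{eq:SV} gives $V/\sigma^2\to1$ in probability. Thus $X$ converges in distribution to this normal law. With $\lambda=K^{2/3}$ we have $\lambda\kappa\to0$, $\lambda\kappa^2M/V=O_p\{K^{-1/3}(\log K)^3\}$, and $\lambda V^{1/2}\to\infty$ in probability. By \eqref{eq:bound}, $\pval-\Pb(X)\to0$ in probability, and hence in mean square. Both remaining claims follow. \qed

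\end{document}
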